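\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\X{\mathbf{X}}
\def\x{\mathbf{x}}
\def\Z{\mathbf{Z}}
\def\one{\mathbf{1}}
\def\mR{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}

\begin{document}

\title{Generic Identification of Mediation Effects without Shadow Variables: A Necessary and Sufficient Condition for Smooth Logistic Missingness Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonparametric mediation analysis with nonignorable missing confounders usually requires a shadow variable, which is excluded from the missingness mechanism. We determine when it suffices to exclude interactions instead. In our models the log odds of each missingness pattern is a sum of unknown smooth functions of prescribed subsets of the variables. Densities are smooth and positive on a compact box, and every term may vary freely with the observed categorical variables. We give a connectivity condition on the subsets that is necessary and sufficient for generic identification, in the sense of Baire category, of both the joint law and the mediation functional. With a continuous mediator and outcome, the additive model satisfies the condition although it has no shadow variable. In contrast, if a single continuous missing confounder interacts pairwise with every observed continuous variable, the model fits every smooth positive observed-data law exactly and leaves the worst-case bounds on all moments unchanged. With two or more observed continuous variables, this happens even though the linearized model is generically complete and every polynomial sieve is generically identified. The proofs combine a dimension count with a construction based on rapid oscillations.
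\end{abstract}
{\bf Key Words:} Completeness; Convex integration; Functional analysis of variance; Identification; Missing not at random; Partial identification.

\section{Introduction}

Mediation analysis separates the effect of a treatment into a part transmitted by a mediator and a remainder. It requires adjustment for confounders, and some important confounders are often withheld for reasons related to their values. Shan, Li and Ai (2024) studied this problem for the effect of job satisfaction on depression through well-being, with income missing for about 44\% of respondents. They developed nonparametric identification and inference from a shadow variable, which is associated with income but conditionally independent of its missingness.

Such a variable is hard to find. Well-being and depression may both be related to the willingness to report income, and so may any auxiliary measure of living standards. B\"ucker (2026) describes applications in which no usable shadow variable exists. An analyst may prefer to let every variable enter the mechanism, with unknown functional form, and to restrict only how the variables interact. This raises the question of which interactions can be allowed. The answer turns out to differ from what one obtains by comparing the dimensions of the unknown and the observed functions, and also from what one obtains by checking completeness.

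\subsection{Prior work}

Shadow variables were developed for missing outcomes by D'Haultf{\oe}uille (2010), Wang, Shao and Kim (2014) and Miao et al.\ (2024). Yang, Wang and Ding (2019) used the outcome as a shadow variable for missing confounders, and Shan, Li and Ai (2024) gave a framework that admits both internal and auxiliary shadow variables. We use their device of comparing each pattern separately with the complete cases. Nabi, Bhattacharya and Shpitser (2020) characterized the graphical models in which every joint law is identified. Their criterion rules out a variable that affects its own missingness.

The results without an exclusion restriction that are closest to ours keep a parametric component or use outside information. Miao, Ding and Geng (2016) and Liu, Li and Qin (2022) use parametric outcome models. Morikawa and Kim (2021) leave the respondents' distribution free and use a parametric mechanism. Li, Ma and Zhao (2022) let the mechanism be nonparametric in the missing variable and parametric in the observed ones. Jin et al.\ (2026) impose a parametric logistic mechanism when the missingness of a mediator depends on its value, the treatment, the covariates and the outcome. The additive models of Hirano et al.\ (2001) and Sadinle and Reiter (2019) require auxiliary margins. For contingency tables, restrictions on interactions go back to Fay (1986) and Baker and Laird (1988). We know of no earlier characterization for their nonparametric counterparts.

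Our arguments draw on several existing ideas. Andrews (2017) and Chen et al.\ (2014) showed that ordinary completeness is generic. Chen et al.\ also showed that injectivity of the derivative need not imply local identification in a nonlinear nonparametric model. Our dimension count is a form of parametric transversality, as used by Sauer, Yorke and Casdagli (1991). Solving a nonlinear equation by means of rapid oscillations is the idea of Nash (1954) and of convex integration (Gromov, 1986). A simple antecedent in statistics is that an unrestricted latent variable can make any finite collection of discrete variables conditionally independent (Suppes and Zanotti, 1981).

\subsection{Our contributions}

We work with smooth positive densities on a compact box, and with logistic mechanisms whose terms may vary freely with the observed categorical variables.

First, we give a necessary and sufficient condition for generic identification. Merge terms of a pattern's log odds whenever they share a continuous missing variable. The condition is that, in each pattern whose odds involve a missing variable, no merged group contains all the observed continuous variables. If it holds, a generic complete-case density identifies every mechanism in the model. If it fails, no joint law is identified even locally, and the mediation functional is identified at most on a nowhere dense set.

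Second, we study additive mechanisms with a continuous mediator and outcome. For each true mechanism, generic identification persists when the link function is unknown. For the logistic link we also give an explicit sufficient condition on the complete cases.

Third, we measure the failure. Let $X$ be a single continuous missing confounder, let $W_1,\ldots,W_d$ be the observed continuous variables, and let the log odds be
\begin{equation}\label{eq:pair}
\lambda_1(X,W_1)+\cdots+\lambda_d(X,W_d).
\end{equation}
The unknowns are functions of two arguments, and the nonrespondents supply an equation in $d$ arguments. Yet for every $d$, this model imposes no restriction on smooth positive observed-data laws and does not improve the worst-case bounds on any moment. For $d\ge2$, neither a completeness check nor a polynomial sieve reveals the problem at a generic law.

\subsection{Organization}

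Section 2 defines the models. Section 3 states the criterion and treats additive mechanisms. Section 4 describes the failure of identification, and Section 5 discusses limitations. The theorems are proved in the appendices.

We write $f$ for densities, and we treat vectors of variables as sets when convenient. Integrals over categorical coordinates are sums. A function is \emph{smooth} if it is infinitely differentiable up to the boundary in its continuous coordinates. Spaces of smooth functions carry the topology given by all the norms $\|\cdot\|_{C^k}$.

\section{Mediation functionals and missingness models}

\subsection{Basic framework}

Let $V=(T,M,Y,\X,\Z)$ consist of a binary treatment, a possibly multivariate mediator, an outcome, confounders and optional auxiliary variables. Each coordinate is either continuous with range $[0,1]$, or categorical with a finite range in $[0,1]$ that contains $0$ and $1$. Define
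\[
\gamma(m,\x)=E(Y\mid T=1,m,\x),\quad
\eta(\x)=\int\gamma(m,\x)f(m\mid T=0,\x)\,dm,\quad
\theta=\int\eta(\x)f(\x)\,d\x .
\]
Under sequential ignorability, $\theta=E\{Y(1,M(0))\}$ and $E\{Y(t)\}=E\{E(Y\mid T=t,\X)\}$ (Imai, Keele and Yamamoto, 2010). The natural direct effect is $\theta-E\{Y(0)\}$, the natural indirect effect is $E\{Y(1)\}-\theta$, and their sum is the total effect. We regard all of these as functionals of the law of $V$.

Components of $\X$ may be missing. The pattern $R$ takes values in a fixed set that includes the complete pattern $\one$. For $r\ne\one$ write $V=(U_r,W_r,C_r)$. Here $U_r$ contains the missing variables, $W_r$ the observed continuous variables and $C_r$ the observed categorical variables, including $T$. Put
\[
p(v)=f(v\mid R=\one),\qquad o_r(v)=\frac{P(R=r\mid v)}{P(R=\one\mid v)} .
\]
The density $p$ and the odds $o_r$ can be specified independently, and they determine the joint law through $f(v,r)\propto p(v)o_r(v)$. Knowing the observed-data law is equivalent to knowing $p$ and the functions
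\begin{equation}\label{eq:obs}
q_r(w,c)=\int p(u,w,c)\,o_r(u,w,c)\,du=\frac{f(w,c,R=r)}{P(R=\one)},\qquad r\neq\one .
\end{equation}

\subsection{Interaction models for the odds}

For each $r\ne\one$, fix a nonempty family $\cH_r$ of subsets of $U_r\cup W_r$. We call its members \emph{terms}. Let $\cP$ be the set of smooth, strictly positive densities for $V$.

\begin{assum}[Interaction model]\label{as:model}
We have $p\in\cP$ and, for every $r\neq\one$,
\begin{equation}\label{eq:model}
\log o_r(v)=\sum_{S\in\cH_r}\lambda_{r,S}(v_S,c_r)
\end{equation}
for some unknown smooth functions $\lambda_{r,S}$.
\end{assum}

Denote this model by $\cM$, with the topology of the coordinates $(p,(\log o_r)_r)$. The \emph{identified set} of a functional at a law is the set of its values over the laws in $\cM$ that have the same observed-data law. The functional is \emph{identified} there if this set is a single point. A property holds for \emph{generic} $p$ if it holds on a countable intersection of open dense subsets of $\cP$. Since $\cP$ is a Baire space, such an intersection is dense.

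\begin{example}[Shadow variables]
Let $\cH_r$ have a single term that omits some observed continuous variables. The omitted variables are then shadow variables in the comparison of pattern $r$ with the complete cases, as in Shan, Li and Ai (2024).
\end{example}

\begin{example}[Complete-case restriction]
If no term meets $U_r$, we obtain the model of Tchetgen Tchetgen, Wang and Sun (2018). In this case \eqref{eq:obs} gives $o_r=q_r/\int p\,du$.
\end{example}

\begin{example}[Additive mechanism]
If $\cH_r$ consists of all singletons, every variable affects missingness through an unknown function, and there is no shadow variable.
\end{example}

\section{Identification}

\subsection{A necessary and sufficient condition}

Join two terms of $\cH_r$ if they share a \emph{continuous missing} variable. Call the connected components of the resulting graph \emph{blocks}. A term with no continuous missing variable is thus a block by itself. A block is \emph{covering} if the union of its terms contains $W_r$.

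\begin{cond}\label{co:block}
For every $r\ne\one$, either no term of $\cH_r$ meets $U_r$, or $\cH_r$ has no covering block.
\end{cond}

\begin{theorem}\label{th:main}
Suppose Assumption \ref{as:model} holds.
\begin{enumerate}[(i)]
\item If Condition \ref{co:block} holds, then for generic $p$, every law in $\cM$ with complete-case density $p$ is identified. In particular, $\theta$ and the natural direct and indirect effects are identified.
\item If Condition \ref{co:block} fails, every neighborhood of every law in $\cM$ contains a different law in $\cM$ with the same observed-data law. The laws at which $\theta$ is identified form a nowhere dense subset of $\cM$.
\end{enumerate}
\end{theorem}

The exceptional set in part (i) depends only on the observable density $p$, and the identification is global. Part (ii) shows that a strict bound on finitely many derivatives cannot restore identification of the law.

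For a single continuous missing confounder that enters the mechanism, Condition \ref{co:block} makes two demands. Some observed continuous variable must not interact with the confounder, and no single term may contain all the observed continuous variables. The variable in the first demand may still have an arbitrary main effect. Table \ref{tab} gives examples.

\begin{table}[h]
\centering
\caption{Examples with $W_r=(M,Y)$. The displayed confounders are missing and are continuous unless stated otherwise. Every function may also depend on $T$.}\label{tab}
\begin{tabular}{lc}
\toprule
Log odds & Generically identified\\
\midrule
$\lambda_1(X,M)$ & yes\\
$\lambda_1(X)+\lambda_2(M)+\lambda_3(Y)$ & yes\\
$\lambda_1(X,M)+\lambda_2(Y)$ & yes\\
$\lambda_1(X)+\lambda_2(M,Y)$ & no\\
$\lambda_1(X,M)+\lambda_2(X,Y)$, with $X$ categorical & yes\\
$\lambda_1(X,M)+\lambda_2(X,Y)$ & no\\
$\lambda_1(X_1,M)+\lambda_2(X_2,Y)$ & yes\\
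$\lambda_1(X_1,M)+\lambda_2(X_2,Y)+\lambda_3(X_1,X_2)$ & no\\
\bottomrule
\end{tabular}
\end{table}

To see why blocks matter, let $d=\dim W_r$. Every moment of $o_r$ in the missing variables factors over the blocks. Without a covering block, finitely many such moments have only $O(N^{d-1})$ degrees of freedom on a grid of $N^d$ points, so \eqref{eq:obs} overdetermines them. Within a block, however, the factors can oscillate together in the missing variables. Integration removes each individual oscillation but retains a contribution from their product. That contribution imitates an interaction among all the variables of the block.

\begin{remark}
The statements about the joint law do not use the assumption that only confounders are missing. For example, the additive model is generically identified whenever every incomplete pattern leaves at least two continuous variables observed, even if no variable is always observed. Within this class of models, that addresses the question of nonignorably missing shadow variables raised by Shan, Li and Ai (2024).
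\end{remark}

\subsection{Additive mechanisms}

Suppose that $M$ and $Y$ are continuous scalars, and let $\tilde v$ denote the other variables observed in pattern $r$. Consider
\begin{equation}\label{eq:add}
o_r(v)=\Psi_r\{\lambda_{r1}(u,\tilde v)+\lambda_{r2}(m,\tilde v)+\lambda_{r3}(y,\tilde v)\},
\end{equation}
where all functions are smooth and $\Psi_r>0$. With two patterns, this includes the logit, probit and complementary log-log links.

For the logit link, genericity can be replaced by an explicit assumption. Let $P_{my}$ be the conditional law of $U_r$ given $(m,y,\tilde v)$ among complete cases.

\begin{assum}[Completeness over rectangles]\label{as:rect}
For each $r\neq\one$ and each $\tilde v$, the only continuous function whose integral under $P_{my}\otimes P_{m'y'}\otimes P_{my'}\otimes P_{m'y}$ vanishes for all $(m,m',y,y')$ is zero.
\end{assum}

\begin{theorem}\label{th:add}
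Suppose $M$ and $Y$ are continuous scalars and $p\in\cP$.
\begin{enumerate}[(i)]
\item Fix true odds of the form \eqref{eq:add}. For generic $p$, the joint law is identified among all laws with odds of the form \eqref{eq:add}, with the links $\Psi_r$ unknown.
\item If $\Psi_r=\exp$ is known and Assumption \ref{as:rect} holds, the joint law is identified in model \eqref{eq:add}.
\end{enumerate}
\end{theorem}

\begin{example}
Let $U_r$ be scalar and $P_{my}(du)\propto\exp\{\mu(m,y)u\}p_0(u)\,du$, as in a truncated normal regression. Suppose that on some rectangle the derivatives $\mu_m$ and $\mu_y$ are positive, and that $\varrho=\mu_m/\mu_y$ satisfies $\partial_m\partial_y\log\varrho\not\equiv0$. The Jacobian of the four natural parameters with respect to $(m,m',y,y')$ is singular exactly when
\[
\varrho(m,y)\varrho(m',y')=\varrho(m,y')\varrho(m',y).
\]
This equality fails somewhere, so the natural parameters fill an open set. Assumption \ref{as:rect} then follows from uniqueness of Laplace transforms. One instance is $\mu=m^2+my+y^2$. The requirement is the classical one that the interaction in $\mu$ cannot be removed by a change of scale (Scheff\'e, 1959).
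\end{example}

\section{Failure of identification}

\subsection{Size of the identified set}

A covering block can consist entirely of terms with two variables. The next theorem shows that it nevertheless produces large identified sets.

\begin{theorem}\label{th:sat}
Consider the model $\cM$ of Assumption \ref{as:model}.
\begin{enumerate}[(i)]
\item Suppose that for each $r\ne\one$, all variables in $U_r$ are continuous and some block has union $U_r\cup W_r$. Let $P^*$ be any law of $(V,R)$ whose observed-data densities are smooth and strictly positive. Then there are laws in $\cM$ that have exactly the observed-data law of $P^*$ and converge weakly to $P^*$.
\item Suppose some covering block of $\cH_r$ contains a continuous missing variable. Then, at every law in $\cM$, the identified sets of $\theta$, the natural direct effect and the total effect each have diameter at least $P(T=0,R=r)$.
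\end{enumerate}
\end{theorem}

Part (i) places no restriction on the distribution of the missing values under $P^*$. Hence the model has no testable implication beyond smoothness and positivity. Moreover, for every continuous $\phi$, the closure of the identified set of $E\{\phi(V)\}$ is the worst-case interval of Manski (2003). In model \eqref{eq:pair}, for example, the closure for $E(X)$ is
\[
\big[\,E\{XI(R=\one)\},\ E\{XI(R=\one)\}+P(R\ne\one)\,\big].
\]
Part (ii) needs a separate argument because $\theta$ is not weakly continuous.

\subsection{Completeness and sieves}

In the shadow variable model, \eqref{eq:obs} is a linear equation over a convex class of odds, and completeness gives identification. In model \eqref{eq:model}, the analogous condition is that the derivative of \eqref{eq:obs} be injective:
\begin{equation}\label{eq:lin}
E\{h(V)\mid W_r,C_r,R=r\}=0\ \Longrightarrow\ h=0,
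\qquad h=\sum_{S\in\cH_r}h_S(v_S,c_r),\quad h_S\text{ smooth}.
\end{equation}
Let $\cM_{\rm poly}$ be the dense submodel of $\cM$ in which every $\lambda_{r,S}$ is a polynomial in the continuous missing variables. The degree is arbitrary, and the coefficients are arbitrary smooth functions of the other arguments.

\begin{theorem}\label{th:sieve}
Suppose Assumption \ref{as:model} holds and, for each $r\neq\one$, no single term of $\cH_r$ contains $W_r$.
\begin{enumerate}[(i)]
\item For any fixed odds, \eqref{eq:lin} holds for generic $p$.
\item For generic $p$, every law in $\cM_{\rm poly}$ with complete-case density $p$ is identified within $\cM_{\rm poly}$.
\end{enumerate}
\end{theorem}

Theorems \ref{th:sat} and \ref{th:sieve} both apply to \eqref{eq:pair} when $d\ge2$. At a generic $p$, an analyst finds an injective derivative and an identified model at every polynomial degree. The identified set in the smooth model is nevertheless as wide, for every moment, as it would be with no model at all.

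\section{Discussion}

In smooth logistic models, an exclusion restriction can be replaced by restrictions on interactions, and Condition \ref{co:block} says exactly which restrictions give generic identification. The order of the interactions does not decide the matter. Terms that share a continuous missing variable must be counted as a single term.

The results have limits. Genericity is a topological notion and gives no lower bound on the strength of identification. We do not study rates of estimation or efficiency. Since every term may depend on the observed categorical variables, the criterion does not address the extra information in a categorical shadow variable. Nor does it address restrictions that tie different patterns together. The negative results use the logistic link and the smoothness of $p$. It remains open whether they extend to other links, and how much smoothness they need.

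\appendix

\section{Proofs of the identification results}

\subsection{A generic completeness lemma}

Fix a pattern $r$ and a level $c$ of $C_r$, and suppose $d=\dim W_r\ge1$. Let $\phi_1,\phi_2,\ldots$ enumerate the products of a monomial in the continuous coordinates of $u$ and the indicator of one joint level of its categorical coordinates. For a continuous function $D(u,w)$, put
\[
D^K(w)=\Big(\int\phi_k(u)D(u,w)\,du\Big)_{k\le K}\in\mR^K .
\]
Call a class $\cD$ of such functions \emph{thin} if it has the following two properties.
\begin{enumerate}[(a)]
\item It is a countable union of sets that are compact in the supremum norm.
\item For each $K$ there are an integer $n$ and countably many smooth maps
\[
z\mapsto\{w_l(z),\delta_l(z)\}_{l\le n}\in(\mR^d\times\mR^K)^n,
\]
each defined on an open subset of a Euclidean space of dimension less than $n$, for which the following holds. For every $D\in\cD$ and every nonempty open $Q\subset(0,1)^d$, some map and some $z$ give distinct points $w_l(z)\in Q$ with $\delta_l(z)=D^K\{w_l(z)\}$ for all $l$.
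\end{enumerate}

\begin{lemma}\label{le:thin}
If $\cD$ is thin, then for generic $p$ there is no nonzero $D\in\cD$ with
\begin{equation}\label{eq:ker}
\int p(u,w,c)D(u,w)\,du=0\quad\text{for all }w.
\end{equation}
\end{lemma}

\begin{proof}
Write $\cD\setminus\{0\}$ as a countable union of compact sets, and let $\mathcal E$ be one of them. By compactness, the set of $p$ satisfying \eqref{eq:ker} for some $D\in\mathcal E$ is closed. It suffices to show that its complement is dense.

The open sets $\{D:D^K\not\equiv0\}$ increase with $K$, and they cover $\mathcal E$ by the Weierstrass theorem. So there is $K_0$ such that $D^K\not\equiv0$ for all $D\in\mathcal E$ and $K\ge K_0$. Fix $K\ge K_0$, take $n$ from (b), and fix $L\ge n$. Let $\mathcal A$ be the space of $\mR^K$-valued polynomials in $w$ of degree at most $L$. For $a\in\mathcal A$ put $p_a(u,w)=\sum_{k\le K}a_k(w)\phi_k(u)$, so that
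\[
\int p_aD\,du=a(w)\cdot D^K(w).
\]

Restrict one of the maps in (b) to the open set on which the $w_l(z)$ are distinct and all $\delta_l(z)$ are nonzero. Elements of $\mathcal A$ interpolate arbitrary values at $n$ distinct points. Therefore
\[
(z,a)\mapsto\big(a\{w_l(z)\}\cdot\delta_l(z)\big)_{l\le n}
\]
is a submersion. Its zero set is empty or a manifold of dimension $\dim z+\dim\mathcal A-n<\dim\mathcal A$, so its projection to $\mathcal A$ has Lebesgue measure zero.

Take $a$ outside these countably many null sets. If $a\cdot D^K\equiv0$ for some $D\in\mathcal E$, apply (b) to an open set $Q$ on which $D^K\ne0$. This puts $a$ in one of the projections, a contradiction.

Polynomials are dense in the smooth functions on a cube. Hence, as $K$ and $L$ vary, the functions $p_a$ with $a$ outside the null sets approximate $p(\cdot,\cdot,c)$ in any $C^k$ norm. Replacing this slice of $p$ by $p_a$ and renormalizing proves density.
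\end{proof}

In each application below we enlarge the class by allowing its component functions to be Lipschitz. Property (a) then follows from the Arzel\`a--Ascoli theorem. We apply the lemma to every relevant pair $(r,c)$ and intersect the resulting generic sets.

\subsection{Proof of Theorem \ref{th:main}(i)}

If no term meets $U_r$, then \eqref{eq:obs} determines $o_r$. Otherwise there is no covering block, and in particular $d\ge1$. Let $\cD$ consist of all differences $o-o^*$ of two odds functions of the form \eqref{eq:model} at level $c$.

The function $\phi_k$ fixes the categorical missing variables and is a product over the continuous ones. Different blocks have disjoint sets of continuous missing variables. Hence Fubini's theorem gives
\[
\int\phi_k(u)o(u,w)\,du=\prod_{B}G_{k,B}(w_B)
\]
for some functions $G_{k,B}$. Here $B$ ranges over the blocks, and $w_B$ consists of the at most $d-1$ observed continuous variables in $B$.

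On a product grid with $N$ rational points per axis, the values of $D^K$ are therefore a fixed polynomial function of at most $2K|\cH_r|N^{d-1}$ real numbers. Take $N>2K|\cH_r|$ and $n=N^d$. There are countably many such grids, and every nonempty open set contains one. Thus $\cD$ is thin. By Lemma \ref{le:thin}, for generic $p$, two odds functions with the same $q_r$ coincide. \qed

\subsection{Proof of Theorem \ref{th:add}}

(i) Let $o$ be the true odds at level $c$, and let $\cD$ consist of the differences $o^*-o$ with $o^*$ of the form \eqref{eq:add}. Given $Q$, fix the coordinates of $w$ other than $(m,y)$ and a rectangle for $(m,y)$, so that the resulting points lie in $Q$.

If $\lambda_2^*$ is nonconstant on its interval, then for every small $\delta>0$ the intermediate value theorem gives distinct $m_1,\ldots,m_N$ at which its values form an arithmetic progression with step $\delta$. If it is constant, choose any $N$ distinct points. Choose $y_1,\ldots,y_N$ in the same way, with the same $\delta$. The sum $\lambda_2^*(m_i)+\lambda_3^*(y_j)$ takes at most $2N-1$ values. So does $(o^*)^K$ on this grid.

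Let $z$ consist of the fixed coordinates, the $2N$ grid coordinates and $2N-1$ vectors in $\mR^K$. For each assignment of these vectors to the $N^2$ grid points, define a map by letting $\delta_l$ be the assigned vector minus $o^K(w_l)$. These finitely many maps are smooth, and $\dim z\le d+2N+2NK<N^2$ for large $N$. So $\cD$ is thin, and Lemma \ref{le:thin} applies.

(ii) Fix $\tilde v$, and let $o$ and $o^*$ give the same $q_r$. Write $g$ and $g^*$ for their factors that depend on $u$. Put $G(m,y)=\int g\,dP_{my}$, and define $G^*$ likewise. By \eqref{eq:obs}, $G^*/G$ is a function of $m$ times a function of $y$. Hence
\[
G(m,y)G(m',y')G^*(m,y')G^*(m',y)=G^*(m,y)G^*(m',y')G(m,y')G(m',y).
\]
Assumption \ref{as:rect} gives
\[
g(u_1)g(u_2)g^*(u_3)g^*(u_4)=g^*(u_1)g^*(u_2)g(u_3)g(u_4).
\]
Taking $u_1=u_2$ and $u_3=u_4$ shows that $g^*/g$ is constant. Then $o^*/o$ is free of $u$, and \eqref{eq:obs} forces it to equal one. \qed

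\subsection{Proof of Theorem \ref{th:sieve}}

Use the rational grids from the proof of Theorem \ref{th:main}(i).

(i) For $h=\sum_Sh_S$, each coordinate of $h^K$ is a sum of $|\cH_r|$ functions of at most $d-1$ variables. Its grid values depend linearly on $O(N^{d-1})$ numbers, so this class is thin. The map $p\mapsto po_r/\int po_r$ is a homeomorphism of $\cP$. Applying Lemma \ref{le:thin} to the image density gives \eqref{eq:lin}.

(ii) For fixed $L$, consider odds with $\log o=\sum_S\sum_{l\le L}\phi_l(u)\beta_{S,l}(w_{S\cap W_r})$. The grid values of $o^K$ depend smoothly on the at most $L|\cH_r|N^{d-1}$ grid values of the $\beta_{S,l}$. The differences of such odds therefore form a thin class. Any two odds functions from $\cM_{\rm poly}$ have this form for a common $L$. Apply Lemma \ref{le:thin} and intersect over $L$. \qed

\section{Proofs of the nonidentification results}

\subsection{Exact solutions by oscillation}

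Fix a pattern $r$ and a covering block that contains a continuous missing variable. Let $x\in[0,1]^b$ collect the continuous missing variables of the block, and let $w\in[0,1]^d$, where now $d\ge0$. Delete any categorical variables from the terms of the block, and append the singletons $\{x_1\},\ldots,\{x_b\}$. This gives a list $S_1,\ldots,S_J$, possibly with repetitions, that is connected through shared coordinates of $x$. Each coordinate of $x$ lies in at least two members of the list, and each coordinate of $w$ in at least one.

Let $\cG$ be the multiplicative group of products $g=\prod_jg_j$, where $g_j$ is a smooth positive function of the variables in $S_j$. Multiplying $o_r$ by an element of $\cG$, separately at each level $c$, keeps the law in $\cM$. Let $\pi_c(x,w)$ be the integral of $po_r$ over the remaining missing variables. The multiplication preserves the observed-data law if, at each level,
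\begin{equation}\label{eq:pres}
\int\pi_c\,g\,dx=\int\pi_c\,dx\quad\text{for all }w .
\end{equation}

We first choose frequencies. A \emph{selection} is a nonzero $\sigma\in\{-1,0,1\}^J$ together with an index $n_j\ge1$ for each $j$ with $\sigma_j\ne0$. Its \emph{height} is its largest index. It is \emph{resonant} if $\sigma=\pm(1,\ldots,1)$ and all its indices are equal. At most $(2n+1)^J$ selections have height $n$.

\begin{lemma}\label{le:freq}
There are vectors $\zeta_j\in\mathbb Z^b$, supported on the coordinates of $x$ in $S_j$ and summing to zero, and integers $1\le\nu_n\le(2n+1)^{J+3}$, such that every nonresonant selection of height $n$ satisfies
\[
\Big|\sum_{j:\sigma_j\ne0}\sigma_j\nu_{n_j}\zeta_j\Big|_\infty\ge n^3 .
\]
\end{lemma}

\begin{proof}
Suppose $x_i$ lies in $S_{j_1},\ldots,S_{j_D}$, where $D\ge2$. Give $\zeta_{j_1},\ldots,\zeta_{j_D}$ the $i$th entries
\[
1,\ 3,\ \ldots,\ 3^{D-2},\ -(1+3+\cdots+3^{D-2}).
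\]
The $i$th entry of $\sum_j\sigma_j\zeta_j$ is then $\sum_{l<D}(\sigma_{j_l}-\sigma_{j_D})3^{l-1}$. The coefficients have absolute value at most two. Reducing the first nonzero one modulo three shows that the entry vanishes only if $\sigma_{j_1}=\cdots=\sigma_{j_D}$. By connectedness, $\sum_j\sigma_j\zeta_j=0$ if and only if all $\sigma_j$ are equal.

Now choose $\nu_n$ inductively. The sum for a nonresonant selection of height $n$ has the form $\nu_n\zeta+\zeta'$, where $\zeta'$ is already determined. The integer vector $\zeta=\sum_{j:n_j=n}\sigma_j\zeta_j$ is nonzero by the preceding paragraph. Each selection therefore excludes at most $2n^3$ integer values of $\nu_n$. Fewer than $(2n+1)^{J+3}$ values are excluded in total.
\end{proof}

Let $e_1,e_2,\ldots$ be the tensor-product Chebyshev polynomials in $(x,w)$, shifted to the unit cube and ordered by total degree. Assigning each coordinate to one set that contains it gives $e_n=\prod_je_{n,j}$, where $e_{n,j}$ depends only on the variables in $S_j$. We have $|e_{n,j}|\le1$, and Markov's inequality for polynomials gives $\|e_{n,j}\|_{C^k}\le C_kn^{2k}$.

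Every smooth $\varphi$ has an expansion $\varphi=\sum_n\widehat\varphi(n)e_n$, whose coefficients are continuous in the supremum norm. For each $l$ there are $k$ and $C$ such that
\begin{equation}\label{eq:cheb}
|\widehat\varphi(n)|\le C\|\varphi\|_{C^k}\,n^{-l}.
\end{equation}
These are the usual facts about Fourier series, after the substitution $(1+\cos\vartheta)/2$ in each coordinate, together with $n\le(1+\deg e_n)^{b+d}$. Put $[\varphi]=\sum_n|\widehat\varphi(n)|^{1/J}$. By \eqref{eq:cheb}, $[\varphi]\to0$ when $\varphi\to0$ in the smooth topology.

The next lemma says that a small unrestricted perturbation $1+\varphi$ can be replaced by an element of $\cG$ with exactly the same effect on the observed data. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-l})$ for every $l$.

\begin{lemma}\label{le:osc}
Let $\pi(x,w)$ be smooth and positive. Let $\chi:[0,1]\to[0,1]$ be smooth, nonzero and compactly supported in $(0,1)$. There is $N_0$ with the following property. Suppose $N\ge N_0$, and $\varphi(x,w)$ is smooth, has $[\varphi]\le1/8$, and vanishes unless $\chi(x_1)=\cdots=\chi(x_b)=1$. Then some $g=\prod_jg_j\in\cG$ satisfies:
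\begin{enumerate}[(a)]
\item $\int\pi g\,dx=\int\pi(1+\varphi)\,dx$ for all $w$;
\item $\iint\psi\,(g-1-\varphi)\,dx\,dw=O(N^{-\infty})$ for every smooth $\psi$;
\item $\|g_j-1\|_\infty\le2[\varphi]+O(N^{-\infty})$;
\item for each $k$ there is $k'$ with $\|g_j-1\|_{C^k}\le C_kN^k\|\varphi\|_{C^{k'}}^{1/J}+O(N^{-\infty})$.
\end{enumerate}
The constants may depend on $\pi$, $\chi$, $\psi$ and $k$, but not on $\varphi$.
\end{lemma}

\begin{proof}
\emph{Step 1: a family of products.} Let $a=(a_n)$ be a real sequence with $\sum_n|a_n|^{1/J}\le1/4$. Put $\alpha_{n,1}=\operatorname{sgn}(a_n)(|a_n|/2)^{1/J}$ and $\alpha_{n,j}=(|a_n|/2)^{1/J}$ for $j\ge2$. With $\chi_j=\prod_{x_i\in S_j}\chi(x_i)$, define
\begin{equation}\label{eq:gj}
g_j=1+2\chi_j\sum_n\alpha_{n,j}\,e_{n,j}\cos(N\nu_n\zeta_j\cdot x).
\end{equation}
This function depends only on the variables in $S_j$, and $|g_j-1|\le1/2$.

Write the cosines as exponentials and expand the absolutely convergent product $g=\prod_jg_j$. Apart from the constant $1$, its terms are indexed by selections. The two resonant selections of height $n$ have frequency zero and together contribute $\chi_*a_ne_n$, where $\chi_*=\prod_j\chi_j$. Thus
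\begin{equation}\label{eq:exp}
g=1+\chi_*\sum_na_ne_n+\rho_a ,
\end{equation}
where the real function $\rho_a$ is the sum over nonresonant selections.

\emph{Step 2: the remainder is small uniformly in $a$.} A nonresonant term of height $n$ has the form $A(x,w)e^{\mathrm iN\xi\cdot x}$, where
\[
A=\prod_{j:\sigma_j\ne0}\alpha_{n_j,j}\,\chi_j\,e_{n_j,j},\qquad \|A\|_{C^k}\le C_kn^{2k}.
\]
By Lemma \ref{le:freq}, $|\xi_i|\ge n^3$ for some $i$. Since $\xi_i\neq0$, some selected set contains $x_i$, so $A$ has the factor $\chi(x_i)$. Integration by parts in $x_i$ therefore produces no boundary terms. For smooth $\psi$, integrating by parts $l$ times gives
\[
\Big\|\int\psi Ae^{\mathrm iN\xi\cdot x}dx\Big\|_{C^k}\le C\,n^{2k+2l}(Nn^3)^{-l}=C\,N^{-l}n^{2k-l}.
\]
These bounds are summable over all selections once $l\ge2k+J+2$. Hence, for every $k$,
\begin{equation}\label{eq:rem}
\sup_a\Big\|\int\psi\rho_a\,dx\Big\|_{C^k}=O(N^{-\infty}).
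\end{equation}

\emph{Step 3: removing the remainder.} Define
\[
\Gamma_a(w)=\frac{\int\pi\rho_a\,dx}{\int\pi\chi_*\,dx},\qquad \beta_n=\sup_a|\widehat{\Gamma_a}(n)|,
\]
regarding $\Gamma_a$ as a function of $(x,w)$. By \eqref{eq:cheb} and \eqref{eq:rem}, $\beta_n\le C_l(Nn)^{-l}$ for every $l$. Choose $N_0$ so that $\sum_n\beta_n^{1/J}\le1/8$ for $N\ge N_0$. The set
\[
\mathcal K=\{a:\ |a_n-\widehat\varphi(n)|\le\beta_n\text{ for all }n\}
\]
is convex and compact in $\ell^1$, and convergence in it is coordinatewise. Its members satisfy
\begin{equation}\label{eq:dom}
|a_n|^{1/J}\le|\widehat\varphi(n)|^{1/J}+\beta_n^{1/J},
\end{equation}
so Step 1 applies to them.

By \eqref{eq:dom} and dominated convergence, each $g_j$ depends continuously on $a\in\mathcal K$ in the supremum norm. By \eqref{eq:exp}, so do $\rho_a$ and $\Gamma_a$. Therefore
\[
a\mapsto\{\widehat\varphi(n)-\widehat{\Gamma_a}(n)\}_n
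\]
is a continuous map of $\mathcal K$ into itself. Schauder's theorem gives a fixed point. At this point $\sum_na_ne_n=\varphi-\Gamma_a$. Since $\chi_*\varphi=\varphi$, we obtain
\[
g=1+\varphi-\chi_*\Gamma_a+\rho_a .
\]
Multiplying by $\pi$ and integrating over $x$ proves (a), and \eqref{eq:rem} proves (b). Part (c) follows from \eqref{eq:gj} and \eqref{eq:dom}. Finally, the bound on $\nu_n$ gives
\[
\|g_j-1\|_{C^k}\le C_kN^k\sum_nn^{k(J+3)}|a_n|^{1/J}.
\]
Together with \eqref{eq:cheb} and \eqref{eq:dom}, this proves (d) and shows that each $g_j$ is smooth.
\end{proof}

\subsection{Proof of Theorem \ref{th:sat}(i)}

The pairs $(r,c)$ can be treated separately, and now $x=u$. Write $q=q_r(\cdot,c)$ and $p_c=p(\cdot,\cdot,c)$. Let $\kappa(dx\mid w)$ be the conditional law of the missing variables under $P^*$. We need $o\in\cG$ with $\int p_c\,o\,dx=q$, such that the integrals of any given finite set of polynomials against $p_c\,o$ are arbitrarily close to their integrals against $\kappa(dx\mid w)q(w)\,dw$.

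Partition $[0,1]^b$ into small cubes $I_i$, and take a smooth probability density $\omega_i$ supported in the interior of each. By mollification, approximate the probability vector $\{\kappa(I_i\mid w)\}_i$ in $L^1$ by a smooth probability vector $\{\kappa_i(w)\}_i$. Put $\omega(x,w)=\sum_i\kappa_i(w)\omega_i(x)$. Then $q\omega$ approximates the target measure as closely as required.

For $\eps>0$ so small that $\eps\int p_c\,dx<q$, put
\[
\pi=\eps p_c,\qquad F=1+\Big(q-\int\pi\,dx\Big)\frac{\omega}{\pi}.
\]
The function $F\ge1$ is smooth and equals one when $x$ is near the boundary. Also $\int\pi F\,dx=q$, and $\pi F\to q\omega$ in $L^1$ as $\eps\to0$. Fix a small $\eps$. Choose an integer $L$ so large that $\varphi=F^{1/L}-1$ has $[\varphi]\le1/8$, and choose $\chi$ to fit the support of $\varphi$.

We replace the $L$ factors of $\pi F=\pi(1+\varphi)^L$ one at a time. At step $i$, apply Lemma \ref{le:osc} with the smooth positive weight
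\[
\pi_i=\pi\,g^{(1)}\cdots g^{(i-1)}(1+\varphi)^{L-i}
\]
to obtain $g^{(i)}\in\cG$. By (a), the replacement preserves the integral over $x$. By (b), applied to $\pi_i$ times each polynomial, it changes the required integrals by as little as we wish if $N$ is large enough at that step. Then $o=\eps g^{(1)}\cdots g^{(L)}$ has the required properties. \qed

\subsection{Proof of Theorem \ref{th:sat}(ii)}

If $Y$ is continuous, choose a term of the block that contains $Y$. Otherwise choose any term of the block. Let $x_1$ be a continuous missing variable in this term. Every smooth positive function of $(x_1,t,y)$ then belongs to $\cG$ at each level $c$.

We extend $\theta$ to positive unnormalized densities through its integrand
\[
\eta(\x)f(\x)=f(\x)\int\frac{\int yf(1,m,y,\x)\,dy}{f(1,m,\x)}\,\frac{f(0,m,\x)}{f(0,\x)}\,dm .
\]
If $\log f$ changes by at most $\tau$ on the slice $\{\X=\x\}$, the logarithm of this integrand changes by at most $5\tau$. The integrands of $E\{Y(0)\}$ and $E\{Y(1)\}$ have the same property.

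\emph{Step 1: periodic multipliers can be corrected.} Let $G(s,t,y)$ be smooth, positive and of period one in $s$, with $\int_0^1G\,ds=1$. For integers $n$ put $G_n=G(nx_1,t,y)$. Fix a nonzero smooth $\chi_0(x)\ge0$ with compact support in $(0,1)^b$, and put
\[
\varphi_n=-\chi_0(x)\,\frac{\int\pi_c(G_n-1)\,dx}{\int\pi_cG_n\chi_0\,dx}.
\]
One integration by parts in $x_1$ shows that, in every $C^k$ norm, the numerator tends to zero and the denominator tends to $\int\pi_c\chi_0\,dx>0$. So $[\varphi_n]\to0$.

For each large $n$, apply Lemma \ref{le:osc} to $\varphi_n$ with weight $\pi_cG_n$ and a sufficiently large $N$. This gives $g^{(n)}\in\cG$ such that $G_ng^{(n)}$ satisfies \eqref{eq:pres} and $g^{(n)}\to1$ uniformly. The correction $g^{(n)}$ changes each of the three functionals by $o(1)$. It therefore suffices to compare the densities obtained by multiplying $f(v,R=r)$ by two choices of $G_n$.

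\emph{Step 2: two multipliers.} Fix small $\delta,\eps>0$. Take smooth functions $h^\pm(y)\in[0,1]$ with $h^+(1)=h^-(0)=1$, supported in $[1-\delta,1]$ and $[0,\delta]$ respectively. Put $I=[\eps,2\eps]$ and $I'=[0,3\eps]$, modulo one. Let $a_0(s)\ge0$ be smooth and periodic, with mean one and support in $I$. Let $a_1(s)\in[0,1]$ be smooth and periodic, equal to one on $I$ and supported in $I'$. Its mean $\bar a_1$ is at most $3\eps$. Define
\[
G^\pm(s,0,y)=\eps+(1-\eps)a_0(s),\qquad
G^\pm(s,1,y)=\frac{1+\eps^{-1/2}a_1(s)h^\pm(y)}{1+\eps^{-1/2}\bar a_1h^\pm(y)} .
\]
Both have mean one in $s$. Let $f^\pm$ be the resulting densities of $V$, summed over patterns. Their total masses tend to one as $n\to\infty$.

The original density of each pattern is bounded above and away from zero. Split the range of $\x$ according to $s=nx_1$ modulo one. The constants below may depend on $\delta$, but not on $\eps$ or $n$.
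\begin{itemize}
\item For $s\notin I'$, we have $f^+/f^-=1+O(\eps^{1/2})$. The contributions to $\theta$ differ by $O(\eps^{1/2})$.
\item The region $s\in I'\setminus I$ has mass $O(\eps^{1/2})$ under both densities.
\item For $s\in I$, the conditional law of $Y$ given $(T=1,m,\x)$ puts mass $1-O(\eps^{1/2})$ on the support of $h^\pm$. So $\eta^+\ge1-\delta-O(\eps^{1/2})$ and $\eta^-\le\delta+O(\eps^{1/2})$. As $n\to\infty$, the mass of this region under either density tends to $P(T=0,R=r)+O(\eps^{1/2})$.
\end{itemize}
Consequently,
\[
\liminf_{n\to\infty}\{\theta(f^+)-\theta(f^-)\}\ge(1-2\delta)P(T=0,R=r)-O(\eps^{1/2}).
\]
The same three cases give this inequality for $E\{Y(1)\}$. The densities $f^\pm$ agree on $\{T=0\}$ and differ by $O(\eps^{1/2})$ in $L^1$, so their values of $E\{Y(0)\}$ differ by $O(\eps^{1/2})$. Letting $\eps\to0$ and then $\delta\to0$ proves all three claims. \qed

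\subsection{Proof of Theorem \ref{th:main}(ii)}

Let $r$ be a pattern that violates Condition \ref{co:block}.

\emph{Case 1: a covering block contains a continuous missing variable.} By Theorem \ref{th:sat}(ii), $\theta$ is identified at no law. For the local statement, fix a level $c$ and an integer $k$. Take a nonzero smooth $\omega(x)$ with compact support in $(0,1)^b$ and integral zero, and put $\varphi_0=\omega/\pi_c$.

Apply Lemma \ref{le:osc} with weight $\pi_c$ and $\varphi=N^{-J(k+1)}\varphi_0$. Part (a) gives \eqref{eq:pres}, and part (d) gives $\|g_j-1\|_{C^k}=O(1/N)$. By part (b),
\[
\iint\varphi_0(g-1)\,dx\,dw=N^{-J(k+1)}\iint\varphi_0^2\,dx\,dw+O(N^{-\infty}),
\]
which is nonzero for large $N$. So $g\not\equiv1$. Since $k$ is arbitrary, every neighborhood contains a different law with the same observed-data law.

\emph{Case 2: a covering block contains no continuous missing variable.} This block is a single term containing $W_r$. Some term also contains a missing variable, say $X_1$. Put $\phi=(1-T)X_1$, and multiply $o_r$ by
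\[
\frac{e^{\tau\phi}}{E(e^{\tau\phi}\mid W_r,C_r,R=r)} .
\]
This defines a continuous path in $\cM$ along which $q_r$ is constant. The law differs from the original one for $\tau\neq0$, which proves the local statement. (If $T$ can be missing, as in Remark 1, use $\phi=X_1$ for this purpose.)

Let $\Delta$ be the derivative of $\theta$ along the path at $\tau=0$, regarded as a function of the original law. Wherever $\Delta\ne0$, the functional $\theta$ is not identified. The function $\Delta$ is built from $p$ and the log odds by finitely many sums, products, exponentials, partial integrations and divisions by positive functions. It is therefore continuous on $\cM$ and real analytic along line segments in these coordinates. Since $\cM$ is convex in these coordinates, $\{\Delta\ne0\}$ is open and dense as soon as it is nonempty.

To show that it is nonempty, take all odds equal to one. Let $(X_1,Y)$ have density proportional to $e^{x_1y}$, and let all other variables be uniform and independent of this pair and of each other. Then $\mu(x_1)=E(Y\mid X_1=x_1)$ is strictly increasing. The path does not change the law on $\{T=1\}$, so $\gamma(m,\x)=\mu(x_1)$ and $\theta=E_\tau\{\mu(X_1)\}$ along it. Therefore
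\[
\Delta=P(T=0,R=r)\,E[\operatorname{cov}\{\mu(X_1),X_1\mid Y\}]>0 .
\]
This completes the proof. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. \emph{J. Econometrics} 199, 213--220.

Baker, S. G. and Laird, N. M. (1988). Regression analysis for categorical variables with outcome subject to nonignorable nonresponse. \emph{J. Amer. Statist. Assoc.} 83, 62--69.

B\"ucker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Chen, X., Chernozhukov, V., Lee, S. and Newey, W. K. (2014). Local identification of nonparametric and semiparametric models. \emph{Econometrica} 82, 785--809.

D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{J. Econometrics} 154, 1--15.

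Fay, R. E. (1986). Causal models for patterns of nonresponse. \emph{J. Amer. Statist. Assoc.} 81, 354--365.

Gromov, M. (1986). \emph{Partial Differential Relations}. Springer.

Hirano, K., Imbens, G. W., Ridder, G. and Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. \emph{Econometrica} 69, 1645--1659.

Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. \emph{Statist. Sci.} 25, 51--71.

Jin, Y., Luo, S., Wang, X. and Geng, Z. (2026). Mediation analysis with multiple mediators subject to missing not at random. arXiv:2607.27669.

Li, M., Ma, Y. and Zhao, J. (2022). Efficient estimation in a partially specified nonignorable propensity score model. \emph{Comput. Statist. Data Anal.} 174, 107322.

Liu, Y., Li, P. and Qin, J. (2022). Full-semiparametric-likelihood-based inference for non-ignorable missing data. \emph{Statist. Sinica} 32, 271--292.

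Manski, C. F. (2003). \emph{Partial Identification of Probability Distributions}. Springer.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 111, 1673--1683.

Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E. J. and Geng, Z. (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. \emph{ACM/IMS J. Data Sci.} 1.

Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. \emph{Ann. Statist.} 49, 2991--3014.

Nabi, R., Bhattacharya, R. and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. \emph{Proc. ICML}. arXiv:2004.04872.

Nash, J. (1954). $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60, 383--396.

Sadinle, M. and Reiter, J. P. (2019). Sequentially additive nonignorable missing data modelling using auxiliary marginal information. \emph{Biometrika} 106, 889--911.

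Sauer, T., Yorke, J. A. and Casdagli, M. (1991). Embedology. \emph{J. Stat. Phys.} 65, 579--616.

Scheff\'e, H. (1959). \emph{The Analysis of Variance}. Wiley.

Shan, J., Li, W. and Ai, C. (2024). Efficient nonparametric inference for mediation analysis with nonignorable missing confounders. arXiv:2402.05384.

Suppes, P. and Zanotti, M. (1981). When are probabilistic explanations possible? \emph{Synthese} 48, 191--199.

Tchetgen Tchetgen, E. J., Wang, L. and Sun, B. (2018). Discrete choice models for nonmonotone nonignorable missing data: identification and inference. \emph{Statist. Sinica} 28, 2069--2088.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statist. Sinica} 24, 1097--1116.

Yang, S., Wang, L. and Ding, P. (2019). Causal inference with confounders missing not at random. \emph{Biometrika} 106, 875--888.

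\endgroup
\end{document}
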